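\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mbA}{\mathbb{A}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\eps}{\epsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\tX}{\widetilde X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[1]{\lVert #1\rVert_{\star}}
\allowdisplaybreaks

\title{Fictitious Play for Asymmetric Stochastic Differential Games\\ without Smallness Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

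\begin{abstract}
In this paper, we study the learning process behind Hu's deep fictitious play for open-loop Nash equilibria. Hu proved its convergence for the symmetric linear-quadratic game of Carmona, Fouque and Sun, under a smallness condition on the parameters. We remove both the smallness and the symmetry, and we allow non-quadratic costs. The players interact on an arbitrary weighted directed network, and either all linear-quadratic cost coefficients depend on the player, or the players share the state--control cross coefficient and have their own random convex state costs with Lipschitz gradients, in any dimension. In both cases the equilibrium exists and is unique on every time horizon, and fictitious play converges to it geometrically, with explicit constants free of the number of players, the network and the noise. The rate is attained for identical linear-quadratic players without cross term. Time-dependent cross coefficients are allowed under a one-sided differential inequality, which is automatic for constant ones. If that inequality is relaxed by any factor larger than one, fictitious play can diverge even in a symmetric convex game with a unique equilibrium. We end with extensions to inexact responses, averaged beliefs and alternating updates.
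\end{abstract}

\section{Introduction}\label{sec:intro}
Computing a Nash equilibrium of a stochastic differential game with a few dozen heterogeneous players is difficult: the dimension is too high for grid methods, and the population is too small for a mean-field approximation. Hu \cite{Hu} proposed \emph{deep fictitious play} for this regime. It is a variant of Brown's learning process \cite{Br} in which, at every stage, each player trains a neural network to respond optimally to the controls that the others used one stage earlier. The method is designed for asymmetric games. Its convergence theorem \cite[Theorem 3.1]{Hu}, however, concerns the symmetric linear-quadratic game of \cite{CFS}, and requires a certain explicit constant to be less than one. This holds for a short horizon, strong mean reversion or small costs, and it fails in two of the three experiments of \cite{Hu}.

We consider the following asymmetric extension of that game. Fix $N\ge2$, $T>0$ and $a\ge0$. Player $i\in\mc I:=\{1,\dots,N\}$ controls a state in $\RR^d$,
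\begin{equation}\label{eq:X}
\ud X^i_t=[a(\overline X_t-X^i_t)+\alpha^i_t]\ud t+\ud Z^i_t,\qquad X^i_0=x^i,\qquad \overline X_t=\frac1N\sum_{j=1}^NX^j_t,
\end{equation}
where the $Z^i$ are uncontrolled noises with arbitrary mutual dependence. She compares her state with a benchmark of her own, through the \emph{gap}
\begin{equation}\label{eq:gap}
\tX^i_t=\sum_{j=1}^Nw_{ij}X^j_t-X^i_t,\qquad w_{ij}\ge0,\quad w_{ii}=0,\quad\sum_{j=1}^Nw_{ij}=1,
\end{equation}
and minimizes
\begin{equation}\label{eq:J}
J^i(\bm\alpha)=\EE\left[\int_0^T\Big(\frac12\big|\alpha^i_t-q^i_t\tX^i_t\big|^2+h^i_t(\tX^i_t)\Big)\ud t+g^i(\tX^i_T)\right],
\end{equation}
where $q^i\ge0$ and $h^i_t,g^i$ are convex. Controls are square-integrable progressively measurable processes. A profile $\bm\alpha^\ast$ is an \emph{open-loop Nash equilibrium} if each $\alpha^{i,\ast}$ minimizes $J^i$ when the processes $\alpha^{j,\ast}$, $j\ne i$, are held fixed.

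The matrix $w$ need not be symmetric or irreducible. The condition $w_{ii}=0$ is a normalization, since giving weight to one's own state only multiplies the gap by a constant. In particular, the game of \cite{CFS,Hu} with parameters $(a,q,\eps,c)$ is the case of Brownian noise, $d=1$, and
\begin{equation}\label{eq:CFS}
w_{ij}=\frac1{N-1}\ \ (j\neq i),\quad q^i=\theta q,\quad h^i(x)=\frac{\theta^2(\eps-q^2)}2x^2,\quad g^i(x)=\frac{\theta^2c}2x^2,\quad \theta=1-\frac1N.
\end{equation}

\medskip
\noindent{\bf Main contribution.} There are three results. First, Theorem~\ref{thm:main} gives existence and uniqueness of the equilibrium, and geometric convergence of fictitious play, for every horizon, every network and costs of any size. It covers scalar linear-quadratic games in which every cost coefficient depends on the player, and multidimensional games with a common $q$ and player-dependent convex $h^i,g^i$. All parameters allowed in \eqref{eq:CFS} are included. Second, Theorem~\ref{thm:sharp} shows that the rate is attained, and that our restriction on the growth of $t\mapsto q^i_t$ has the best possible constant. Convexity and symmetry alone therefore do not imply convergence. Third, Corollary~\ref{cor:ric} shows that the non-symmetric matrix Riccati equation of the heterogeneous linear-quadratic game never blows up.

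The difficulty with asymmetric players is that the error after $n$ stages involves compositions of $n$ different response maps, which do not commute. Spectral information on each map does not control such compositions. We construct one norm in which all the maps contract. In the linear-quadratic case it comes from a positivity property of the best response and a comparison with self-adjoint operators. In the convex case it comes from a time weight that absorbs the cross term.

\medskip
\noindent{\bf Related literature.} Later convergence results for fictitious play in $N$-player stochastic differential games concern Markovian equilibria, for which the iteration is a different one. Han, Hu and Long \cite{HHL} treat games with Lipschitz data. Hu, Long and Zhou \cite{HLZ} treat linear-quadratic games on graphs under a smallness condition. Andersson, Andersson and Ljung \cite{AAL} obtain geometric, and in a special class super-exponential, rates with compact action sets, Lipschitz costs and non-degenerate noise. For mean field games, convergence under a potential structure is proved in \cite{CH,Me}. Plank and Zhang \cite{PZ} use an approximate potential to learn approximate equilibria of linear-quadratic games with asymmetric interactions. We assume neither a potential nor a monotonicity condition coupling the players, such as those in \cite{CJR}. For the open-loop iteration in the games \eqref{eq:X}--\eqref{eq:J}, we know of no convergence result beyond \cite{Hu}.

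The closest heterogeneous model is that of Sun \cite{Sun}, which is a linear-quadratic case of \eqref{eq:X}--\eqref{eq:J} with $a=0$ and constant coefficients. There, finite-player equilibria are shown to exist for two sufficiently large groups of banks. Theorem~\ref{thm:main} gives the open-loop equilibrium for any number of groups of any sizes.

Some of our tools are borrowed. In static network games, convergence is obtained in \cite{PGGL,CBKGC} by composing nonexpansive or proximal responses with a stochastic matrix, and our treatment of convex costs follows this idea. The norm built from a bounded family of operator products is due to Rota and Strang \cite{RS}. The link between open-loop equilibria on subintervals and Riccati equations is classical; see \cite{En}. The reduction to the gap and the scalar Riccati equation \eqref{eq:K} are taken from \cite{Hu}.

\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec:FP} defines the learning process. Section~\ref{sec:main} states the theorems, proves convergence and identifies the limit. Section~\ref{sec:ex} contains the examples that prove sharpness. Section~\ref{sec:ext} treats variants of the process and lists what remains open.

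\section{Fictitious play}\label{sec:FP}
We work on a filtered probability space $(\Omega,\mc F,(\mc F_t),\mathbb P)$ satisfying the usual conditions. The following standing assumptions hold throughout.
\begin{itemize}
\item Each $Z^i$ is c\`adl\`ag and adapted, with $Z^i_0=0$ and $\EE\sup_t|Z^i_t|^2<\infty$.
\item Each $q^i:[0,T]\to[0,\infty)$ is deterministic and $C^1$.
\item For each $x$, $h^i_\cdot(x)$ is progressively measurable and $g^i(x)$ is $\mc F_T$-measurable. Both are convex and differentiable in $x$, and their gradients are Lipschitz with deterministic constants $\ell_h$ and $\ell_g$. Moreover, $\EE[\int_0^T(|h^i_t(0)|+|\nabla h^i_t(0)|^2)\ud t+|g^i(0)|+|\nabla g^i(0)|^2]<\infty$.
\end{itemize}
Let $\mbA$ be the Hilbert space of $\RR^d$-valued controls, with $\ip uv=\EE\int_0^Tu_t\cdot v_t\ud t$ and norm $\|\cdot\|$. For $\bm\alpha\in\mbA^N$ and $v\in\mbA$ we write
\[
\|\bm\alpha\|=\max_{i\in\mc I}\|\alpha^i\|,\qquad (w\bm\alpha)^i=\sum_jw_{ij}\alpha^j,\qquad (Lv)_t=\int_0^t\exp(-a(t-s))\,v_s\ud s.
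\]
Thus $e=Lv$ solves $\dot e+ae=v$ with $e_0=0$. For deterministic $p\in C^1[0,T]$, integration by parts gives
\begin{equation}\label{eq:ibp}
2\ip v{pe}=p_T\,\EE|e_T|^2+\ip{(2ap-\dot p)e}e,\qquad e=Lv.
\end{equation}

Since the rows of $w$ sum to one, $\overline X$ drops out of the dynamics of the gap:
\begin{equation}\label{eq:gapdyn}
\ud\tX^i_t=[-a\tX^i_t+(w\bm\alpha)^i_t-\alpha^i_t]\ud t+\ud\widetilde Z^i_t,\qquad \widetilde Z^i=\sum_jw_{ij}Z^j-Z^i.
\end{equation}
Hence $\tX^i=\xi^i+L(m-\alpha^i)$, where $\xi^i$ is the uncontrolled gap and $m=(w\bm\alpha)^i$ does not involve $\alpha^i$. We write $J^i(\alpha^i;m)$ for the cost \eqref{eq:J} with this $\tX^i$, for any $m\in\mbA$.

\begin{lem}\label{lem:BR}
For every $m\in\mbA$, the functional $J^i(\cdot;m)$ has a unique minimizer $\mc B^i(m)$. Drop the index $i$ and put $\varrho_t=\exp\int_t^Tq_s\ud s$. Then $\alpha=\mc B(m)$ if and only if $\tX=\xi+L(m-\alpha)$ and $Y=\alpha-q\tX$ satisfy
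\begin{equation}\label{eq:foc}
\ip{\varrho Y}\beta=\ip{\varrho\nabla h(\tX)}{L\beta}+\EE[\nabla g(\tX_T)\cdot(L\beta)_T]\qquad\text{for all }\beta\in\mbA,
\end{equation}
or equivalently, for almost every $t$,
\begin{equation}\label{eq:adj}
\varrho_tY_t=\EE\Big[\exp(-a(T-t))\nabla g(\tX_T)+\int_t^T\exp(-a(s-t))\,\varrho_s\nabla h_s(\tX_s)\ud s\,\Big|\,\mc F_t\Big].
\end{equation}
\end{lem}

\begin{proof}
Solving $(I+qL)\beta=u$ amounts to solving $\dot e+(a+q)e=u$, $e_0=0$, for $e=L\beta$. So $I+qL$ has a bounded inverse on $\mbA$. Since $Y=(I+qL)\alpha-q(\xi+Lm)$, the cost is strongly convex and continuously differentiable in $\alpha$. Its unique minimizer is characterized by
\[
\ip Y{(I+qL)\beta'}=\ip{\nabla h(\tX)}{L\beta'}+\EE[\nabla g(\tX_T)\cdot(L\beta')_T]\qquad\text{for all }\beta'\in\mbA.
\]
The substitution $\beta'=(I+qL)^{-1}(\varrho\beta)$ is a bijection of $\mbA$. From $(\partial_t+a+q)(\varrho L\beta)=\varrho\beta$ we get $L\beta'=\varrho L\beta$. As $\varrho_T=1$, this gives \eqref{eq:foc}. Fubini's theorem shows that \eqref{eq:foc} is equivalent to \eqref{eq:adj}.
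\end{proof}

Starting from an initial belief $\bm\alpha^0\in\mbA^N$, fictitious play in the sense of \cite{Hu} is the iteration
\begin{equation}\label{eq:FP}
\alpha^{i,n+1}=\mc B^i\big((w\bm\alpha^n)^i\big),\qquad i\in\mc I,\quad n\ge0.
\end{equation}
Its fixed points are exactly the open-loop Nash equilibria.

\section{Linear-quadratic and convex games}\label{sec:main}
We analyze \eqref{eq:FP} under either of two hypotheses.
\begin{description}
\item[(LQ)] $d=1$, $h^i_t(x)=\frac12(\eps^i_t-(q^i_t)^2)x^2$ and $g^i(x)=\frac12c^ix^2$, where $c^i\ge0$ and the continuous functions $\eps^i\ge(q^i)^2$ are deterministic, and
\begin{equation}\label{eq:growth}
\dot q^i_t\le\eps^i_t+2aq^i_t,\qquad t\in[0,T],\quad i\in\mc I.
\end{equation}
\item[(CV)] $q^1=\dots=q^N=:q$ and $\dot q\le q^2+2aq$. The dimension $d$ and the costs $h^i,g^i$ are arbitrary, subject to the standing assumptions.
\end{description}
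The differential inequalities hold whenever the $q^i$ are constant or nonincreasing. We shall show that
\begin{enumerate}[(a)]
\item all the maps $\mc B^i$ contract in one common norm;
\item the family $\{\bm\alpha^n\}$ converges geometrically to the unique equilibrium;
\item under (LQ), the limit is described by a globally solvable matrix Riccati equation.
\end{enumerate}

\subsection{The variational approach}
Assume (LQ), and set
\[
V^i=\eps^i+2aq^i-\dot q^i\ge0,\qquad C^i=c^i+q^i_T\ge0,
\]
\[
\fb^i(v,\beta)=\ip v\beta+\ip{V^iLv}{L\beta}+C^i\,\EE[(Lv)_T(L\beta)_T].
\]
We expand the cost in the variable $v=m-\alpha$ and use \eqref{eq:ibp} with $p=q^i$. Up to terms free of $v$,
\[
J^i(\alpha;m)=\frac12\fb^i(v,v)-\ip m{v+q^iLv}+\ip{q^i\xi^i}v+\ip{\eps^i\xi^i}{Lv}+c^i\,\EE[\xi^i_T(Lv)_T].
\]
The last three terms are linear in $v$ with coefficients independent of $m$. Therefore $\mc B^i(m)=\mc B^i(0)+\mc R^im$, where $\mc R^im=m-v$ and $v\in\mbA$ is the unique solution of
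\begin{equation}\label{eq:var}
\fb^i(v,\beta)=\ip m{\beta+q^iL\beta}\qquad\text{for all }\beta\in\mbA.
\end{equation}

The rates are expressed through a deterministic Rayleigh quotient. For continuous $b,V:[0,T]\to[0,\infty)$ and $C\ge0$, let
\[
\lambda_b(V,C)=\sup\Big\{\int_0^TV_te_t^2\ud t+Ce_T^2:\ e\in H^1(0,T),\ e_0=0,\ \int_0^T(\dot e_t+b_te_t)^2\ud t\le1\Big\}.
\]
Variation of constants, with the inequalities of Young and Cauchy--Schwarz, gives
\begin{equation}\label{eq:lam}
\lambda_b(V,C)\le\vartheta^2\max V+\vartheta C,\qquad\vartheta=\min\{T,1/\min b\}.
\end{equation}
Under (LQ) we define
\begin{equation}\label{eq:kLQ}
\Lambda=\max_i\lambda_a(V^i,C^i),\quad\kappa=\frac\Lambda{1+\Lambda},\quad\Gamma=\max_{i,t}\Big(c^i+2\sqrt{\eps^i_t}\Big),\quad M=\max\Big\{1,\frac{\Gamma T}\kappa\Big\}.
\end{equation}
If $\Lambda=0$, then all $q^i,\eps^i,c^i$ vanish and $\mc B^i=0$; in this trivial case we put $M=1$. Under (CV) we define instead
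\begin{equation}\label{eq:kCV}
\begin{gathered}
\Lambda=\lambda_{a+q/2}(\ell_h,\ell_g),\qquad B=\sqrt{\lambda_{a+q/2}(q^2,0)}+\frac\Lambda{\sqrt{1+2\Lambda}},\\
\kappa=\frac B{\sqrt{1+B^2}},\qquad M=\exp\Big(\frac12\int_0^Tq_t\ud t\Big).
\end{gathered}
\end{equation}
In both cases $\kappa<1$. We can now state the main theorem.

\begin{thm}\label{thm:main}
Assume {\rm(LQ)} or {\rm(CV)}, and let $\kappa<1$ and $M$ be given by \eqref{eq:kLQ} or \eqref{eq:kCV}, respectively. Then the game \eqref{eq:X}--\eqref{eq:J} has exactly one open-loop Nash equilibrium $\bm\alpha^\ast$. For every initial belief $\bm\alpha^0\in\mbA^N$, fictitious play \eqref{eq:FP} satisfies
\begin{equation}\label{eq:rate}
\|\bm\alpha^n-\bm\alpha^\ast\|\le M\kappa^n\|\bm\alpha^0-\bm\alpha^\ast\|,\qquad n\ge0.
\end{equation}
\end{thm}

\begin{rem}
The constants are controlled by $a$, $T$ and bounds on the cost coefficients. They do not otherwise involve $N$, $d$, $w$ or the noise. If $a>0$ and those bounds are fixed, \eqref{eq:lam} keeps $\kappa$ away from $1$ as $T\to\infty$. Under (LQ), the number of stages needed to reduce the error by a given factor then grows at most like $\log T$.
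\end{rem}

The next theorem, proved in Section~\ref{sec:ex}, limits how far Theorem~\ref{thm:main} can be improved.

\begin{thm}\label{thm:sharp}\leavevmode
\begin{enumerate}[\rm(i)]
\item Assume {\rm(LQ)} with identical cost coefficients and $q^i\equiv0$. For every network there is an initial belief $\bm\alpha^0\ne\bm\alpha^\ast$ with $\|\bm\alpha^n-\bm\alpha^\ast\|=\kappa^n\|\bm\alpha^0-\bm\alpha^\ast\|$ for all $n$.
\item Let $\delta\in(0,1)$, $T>0$ and $N\ge2$. Let $d=1$, $a=0$, $w_{ij}=1/(N-1)$ for $j\ne i$, and let the $Z^i$ be martingales. There are a smooth function $q>0$ and a constant $c>0$ such that the linear-quadratic game with $(q^i,\eps^i,c^i)=(q,q^2,c)$ has the following properties. It satisfies $\dot q^i=(1+\delta)\eps^i$, it has a unique open-loop Nash equilibrium $\bm\alpha^\ast$, and $\|\bm\alpha^n-\bm\alpha^\ast\|\to\infty$ geometrically for some initial beliefs arbitrarily close to $\bm\alpha^\ast$.
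\end{enumerate}
\end{thm}

By (ii), the right-hand side of the differential inequality cannot be multiplied by $1+\delta$, either in (LQ) or in (CV).

\subsection{Proof of convergence}
Theorem~\ref{thm:main} rests on the following statement, in which the network does not appear.

\begin{prop}\label{prop:norm}
Under {\rm(LQ)} or {\rm(CV)}, there is a norm $\sn\cdot$ on $\mbA$ such that, for all $m,m'\in\mbA$ and $i\in\mc I$,
\[
\|m\|\le\sn m\le M\|m\|,\qquad\sn{\mc B^i(m)-\mc B^i(m')}\le\kappa\sn{m-m'}.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equip $\mbA^N$ with the complete norm $\sn{\bm\alpha}=\max_i\sn{\alpha^i}$. The stochastic matrix $w$ does not increase this norm. By Proposition~\ref{prop:norm}, the map in \eqref{eq:FP} is a $\kappa$-contraction. Banach's fixed point theorem and the comparison of the two norms give the result.
\end{proof}

\subsubsection{Part I: linear-quadratic costs}
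Assume (LQ) and $\Lambda>0$. We bound all products of the operators $\mc R^i$, first without randomness.

Fix $\tau\in[0,T)$, and identify $L^2(\tau,T)$ with the deterministic controls that vanish before $\tau$. Define $R^i=R^i_\tau$ on this space by $R^im=m-v$, where $v\in L^2(\tau,T)$ solves \eqref{eq:var} for all $\beta\in L^2(\tau,T)$. On this space $\fb^i(v,\beta)=\ip{(I+Q^i)v}\beta$ for a self-adjoint operator $Q^i$ with spectrum in $[0,\Lambda]$. Thus
\begin{equation}\label{eq:RS}
R^i=I-(I+Q^i)^{-1}(I+q^iL)^\ast,\qquad\text{and}\qquad S^i:=I-(I+Q^i)^{-1}\ \text{ satisfies }\ \|S^i\|\le\kappa.
\end{equation}
Adjoints are taken in $L^2(\tau,T)$. We shall compare $R^i$ with $S^i$, and we drop the index $i$ when only one player is involved.

Let $K$ solve
\begin{equation}\label{eq:K}
\dot K=2(a+q)K+K^2-(\eps-q^2),\qquad K_T=c.
\end{equation}
Comparison with constants, backward in time, shows that $K$ exists on $[0,T]$ and that $0\le K\le\max\{c,\max_t\sqrt{\eps_t}\}$. Since $q\le\sqrt\eps$, we have $q+K\le\Gamma$. Put $\gamma=a+q+K$ and $\psi_t=\exp\int_t^T\gamma_s\ud s$. By \eqref{eq:K}, $\gamma^2-\dot\gamma=a^2+V$. So $\psi$ is positive, nonincreasing, and satisfies
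\[
\ddot\psi=(a^2+V)\psi,\qquad\dot\psi_T=-(a+C)\psi_T.
\]
Let $\phi$ solve the same differential equation with $\phi_\tau=0$ and $\dot\phi_\tau=1$. Because $V\ge0$, both $\phi$ and $\dot\phi$ are nonnegative on $[\tau,T]$. The Wronskian
\begin{equation}\label{eq:wr}
D=\dot\phi\psi-\phi\dot\psi=\psi(\dot\phi+\gamma\phi)
\end{equation}
is a positive constant. Define the Green function $G(t,s)=\phi_{t\wedge s}\psi_{t\vee s}/D\ge0$, and set $\chi^t_s=(\partial_s+a)G(t,s)$, so that $L\chi^t=G(t,\cdot)$. For $v\in L^2(\tau,T)$ and $e=Lv$,
\begin{equation}\label{eq:green}
\fb(v,\chi^t)=\int_\tau^T\big[\dot e_s\,\partial_sG(t,s)+(a^2+V_s)e_sG(t,s)\big]\ud s+(a+C)e_TG(t,T)=e_t.
\end{equation}
The last equality follows by integrating by parts on $[\tau,t]$ and on $[t,T]$, since $\partial_sG(t,s)$ jumps by $-1$ at $s=t$.

\begin{lem}[Positivity]\label{lem:pos}
$R$ is an integral operator whose kernel $r$ satisfies $0\le r(t,s)\le\Gamma$.
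\end{lem}

\begin{proof}
Let $v=m-Rm$ and $e=Lv$. Take $\beta=\chi^t$ in \eqref{eq:var}. By \eqref{eq:green} and $\dot\psi+(a+q)\psi=-K\psi$,
\[
De_t=\psi_t\int_\tau^t\big(\dot\phi_s+(a+q_s)\phi_s\big)m_s\ud s-\phi_t\int_t^TK_s\psi_sm_s\ud s.
\]
Apply $\partial_t+a$. The terms coming from the limits of integration add up to $Dm_t$, by \eqref{eq:wr}. Since $Rm=m-\dot e-ae$ and $\dot\psi+a\psi=-(q+K)\psi$, we obtain $(Rm)_t=\int_\tau^Tr(t,s)m_s\ud s$ with
\[
r(t,s)=\frac1D\begin{cases}(q_t+K_t)\,\psi_t\,\big(\dot\phi_s+(a+q_s)\phi_s\big),&s<t,\\[2pt]
(\dot\phi_t+a\phi_t)\,K_s\psi_s,&s>t.\end{cases}
\]
Every factor is nonnegative. Evaluating \eqref{eq:wr} at $s\wedge t$ bounds the first expression by $(q_t+K_t)\psi_t/\psi_s$ and the second by $K_s\psi_s/\psi_t$. Both are at most $\Gamma$, because $\psi$ is nonincreasing.
\end{proof}

Consider the cone
\[
\mc C=\big\{f\in L^2(\tau,T):\ \ip f\beta\ge0\text{ for all }\beta\in L^2(\tau,T)\text{ with }L\beta\ge0\text{ on }[\tau,T]\big\}.
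\]
It is the same for all players. It contains the constant function $\bm 1$, since $\int_\tau^T\beta=(L\beta)_T+a\int_\tau^TL\beta$.

\begin{lem}[Comparison]\label{lem:cmp}
If $f\in\mc C$, then $Sf\in\mc C$ and $R^\ast f\le Sf$ almost everywhere.
\end{lem}

\begin{proof}
Let $u=(I+Q)^{-1}f$. By \eqref{eq:green}, $(Lu)_t=\fb(u,\chi^t)=\ip f{\chi^t}$. This is nonnegative because $L\chi^t=G(t,\cdot)\ge0$. Since $Sf=Qu$, every $\beta$ with $L\beta\ge0$ satisfies
\[
\ip{Sf}\beta=\ip{VLu}{L\beta}+C(Lu)_T(L\beta)_T\ge0.
\]
Hence $Sf\in\mc C$. Finally, \eqref{eq:RS} gives $R^\ast f=f-u-qLu=Sf-qLu\le Sf$.
\end{proof}

\begin{lem}[Products]\label{lem:prod}
For all $n\ge1$ and $i_1,\dots,i_n\in\mc I$, the operator norm on $\mbA$ satisfies
\[
\|\mc R^{i_1}\cdots\mc R^{i_n}\|\le\Gamma T\kappa^{n-1}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: deterministic controls.} Put $f_0=\bm1$ and $f_k=S^{i_k}f_{k-1}$. By Lemma~\ref{lem:cmp}, $f_k\in\mc C$ and $(R^{i_k})^\ast f_{k-1}\le f_k$. By Lemma~\ref{lem:pos}, each $R^i$ and $(R^i)^\ast$ preserves pointwise order. Induction gives $(R^{i_n})^\ast\cdots(R^{i_1})^\ast\bm1\le f_n$. Hence, for all $n\ge0$,
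\[
\|R^{i_1}\cdots R^{i_n}m\|_{L^1}\le\ip{\bm1}{R^{i_1}\cdots R^{i_n}|m|}\le\ip{f_n}{|m|}\le\sqrt T\,\kappa^n\|m\|.
\]
Lemma~\ref{lem:pos} also gives $\|R^iu\|\le\Gamma\sqrt T\|u\|_{L^1}$. Using this for the leftmost factor, and the previous bound for the other $n-1$ factors, we get
\begin{equation}\label{eq:det}
\|R^{i_1}_\tau\cdots R^{i_n}_\tau\|\le\Gamma T\kappa^{n-1}\qquad\text{for every }\tau\in[0,T).
\end{equation}

\emph{Step 2: information arriving at finitely many dates.} Fix $l\ge1$ and let $t_k=kT2^{-l}$. Let $\mbA_l\subset\mbA$ be the closed subspace of controls that are progressively measurable for the filtration equal to $\mc F_{t_k}$ on $[t_k,t_{k+1})$. For $m\in\mbA$, put $\mc R^i_lm=m-v_l$, where $v_l\in\mbA_l$ solves \eqref{eq:var} for all $\beta\in\mbA_l$.

Let $\mc H_0=L^2(\mc F_0)$ and $\mc H_k=L^2(\mc F_{t_k})\ominus L^2(\mc F_{t_{k-1}})$ for $k\ge1$. We have the orthogonal decomposition
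\[
\mbA_l=\bigoplus_{j<2^l}L^2(\mc F_{t_j})\otimes L^2(t_j,t_{j+1})=\bigoplus_{k<2^l}\mc H_k\otimes L^2(t_k,T).
\]
Let $\zeta,\zeta'$ be random variables and $u,u'$ deterministic functions. As the coefficients are deterministic, each bilinear form in \eqref{eq:var} takes at $(\zeta u,\zeta'u')$ the value $\EE[\zeta\zeta']$ times its value at $(u,u')$. It follows that
\[
\mc R^i_l(\zeta u)=\zeta\,R^i_{t_k}u\qquad\text{for }\zeta\in\mc H_k,\ u\in L^2(t_k,T).
\]
So $\mc R^i_l$ acts on $\mbA_l$ as $\bigoplus_kI\otimes R^i_{t_k}$, and the decomposition is the same for all $i$. By \eqref{eq:det},
\begin{equation}\label{eq:level}
\|\mc R^{i_1}_l\cdots\mc R^{i_n}_lm\|\le\Gamma T\kappa^{n-1}\|m\|,\qquad m\in\mbA_l.
\end{equation}

\emph{Step 3: the limit.} The spaces $\mbA_l$ increase with $l$. Their union contains the adapted step processes on dyadic grids, so it is dense in $\mbA$. The form $\fb^i$ is an equivalent inner product on $\mbA$, and $v_l$ is the $\fb^i$-orthogonal projection onto $\mbA_l$ of the solution $v$ of \eqref{eq:var}. Therefore $\mc R^i_l\to\mc R^i$ strongly, with uniformly bounded norms, and finite products converge strongly too. Letting $l\to\infty$ in \eqref{eq:level} proves the bound on $\bigcup_l\mbA_l$, hence on $\mbA$.
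\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norm} under {\rm(LQ)}]
Following \cite{RS}, define
\[
\sn m=\sup\big\{\kappa^{-n}\|\mc R^{i_1}\cdots\mc R^{i_n}m\|:\ n\ge0,\ i_1,\dots,i_n\in\mc I\big\}.
\]
The term $n=0$ and Lemma~\ref{lem:prod} give $\|m\|\le\sn m\le M\|m\|$. The definition gives $\sn{\mc R^im}\le\kappa\sn m$, and $\mc B^i(m)-\mc B^i(m')=\mc R^i(m-m')$.
\end{proof}

\subsubsection{Part II: convex costs}
\begin{proof}[Proof of Proposition~\ref{prop:norm} under {\rm(CV)}]
The weight $\varrho$ of Lemma~\ref{lem:BR} is now common to all players, and $1\le\varrho\le M^2$. Let $\sn\cdot$ be the norm of the inner product $\ip uv_\star=\ip{\varrho u}v$. For $\beta\in\mbA$, the process $\hat e=\sqrt\varrho\,L\beta$ solves $\dot{\hat e}+(a+q/2)\hat e=\sqrt\varrho\,\beta$. Applying the definition of $\lambda_{a+q/2}$ to each path and each coordinate, we get
\begin{equation}\label{eq:wt}
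\ell_h\sn{L\beta}^2+\ell_g\,\EE|(L\beta)_T|^2\le\Lambda\sn\beta^2,\qquad\sn{qL\beta}^2\le\lambda_{a+q/2}(q^2,0)\sn\beta^2.
\end{equation}

Fix a player, and let $\Delta$ denote the difference between quantities evaluated at her best responses to $m$ and to $m'$. Put $v=\Delta m-\Delta\alpha$ and $e=Lv=\Delta\tX$, so that $\Delta\alpha=qe+\Delta Y$. By \eqref{eq:foc},
\begin{equation}\label{eq:dfoc}
\ip{\Delta Y}\beta_\star=\ip{\Delta\nabla h}{L\beta}_\star+\EE[\Delta\nabla g\cdot(L\beta)_T],\qquad\beta\in\mbA.
\end{equation}
Taking $\beta=v$ and using convexity,
\[
P:=\ip{\Delta Y}v_\star=\ip{\Delta\nabla h}e_\star+\EE[\Delta\nabla g\cdot e_T]\ge0.
\]
We use the Baillon--Haddad inequality \cite{BH}: if $f$ is convex on $\RR^d$ and $\nabla f$ is $\ell$-Lipschitz, then
\[
|\nabla f(x)-\nabla f(x')|^2\le\ell\,(\nabla f(x)-\nabla f(x'))\cdot(x-x').
\]
Together with Cauchy--Schwarz and \eqref{eq:wt}, it bounds the right-hand side of \eqref{eq:dfoc} by $\sqrt{\Lambda P}\,\sn\beta$. Thus $\sn{\Delta Y}^2\le\Lambda P$, and taking $\beta=v$ gives $P\le\Lambda\sn v^2$.

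Set $A=(\sn v^2+2P)^{1/2}$. Then $(1+2\Lambda)P\le\Lambda A^2$, so $\sn{\Delta Y}\le\Lambda A/\sqrt{1+2\Lambda}$. With the second bound in \eqref{eq:wt} and $\sn v\le A$, this yields
\begin{equation}\label{eq:BA}
\sn{\Delta\alpha}\le\sn{qe}+\sn{\Delta Y}\le BA.
\end{equation}
On the other hand, \eqref{eq:ibp} with $p=\varrho q$ and hypothesis (CV) give
\[
2\ip{qe}v_\star=q_T\,\EE|e_T|^2+\ip{(q^2+2aq-\dot q)e}e_\star\ge0.
\]
Since $\Delta m=\Delta\alpha+v$, it follows that
\[
\sn{\Delta m}^2=\sn{\Delta\alpha}^2+\sn v^2+2\ip{qe}v_\star+2P\ge\sn{\Delta\alpha}^2+A^2.
\]
Multiplying by $B^2$ and using \eqref{eq:BA}, we obtain $(1+B^2)\sn{\Delta\alpha}^2\le B^2\sn{\Delta m}^2$, as required.
\end{proof}

\subsection{Identifying the limit}
For the game \eqref{eq:CFS}, uniqueness shows that the limit is the equilibrium found in \cite{CFS}. We now give the corresponding formula for asymmetric players. Let $\mc L=I-w$, and let $\mathsf q$, $\mathsf h$, $\mathsf c$ be the diagonal matrices with entries $q^i$, $\eps^i-(q^i)^2$, $c^i$.

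\begin{cor}\label{cor:ric}
Under {\rm(LQ)}, the $N\times N$ matrix Riccati equation
\begin{equation}\label{eq:ric}
\dot\eta=2a\eta+\mathsf q\eta+\eta\mc L\mathsf q+\eta\mc L\eta-\mathsf h,\qquad\eta_T=\mathsf c,
\end{equation}
has a solution on all of $[0,T]$. If the $Z^i$ are martingales, then $\bm\alpha^\ast_t=(\mathsf q_t+\eta_t)\Xi_t$, where
\[
\ud\Xi_t=-[aI+\mc L(\mathsf q_t+\eta_t)]\,\Xi_t\ud t+\ud\widetilde{\bm Z}_t,\qquad\Xi_0=-\mc L\bm x.
\]
\end{cor}

\begin{proof}
Let the matrices $\Phi,\Psi$ solve the linear system
\[
\dot\Phi=-(aI+\mc L\mathsf q)\Phi-\mc L\Psi,\qquad\dot\Psi=(aI+\mathsf q)\Psi-\mathsf h\Phi,\qquad\Phi_T=I,\quad\Psi_T=\mathsf c.
\]
Suppose $\Phi_\tau z=0$ for some $\tau<T$ and $z\in\RR^N$. Consider the noiseless game on $[\tau,T]$ with zero initial states. By \eqref{eq:gapdyn}, the profile $\bm\alpha=(\mathsf q\Phi+\Psi)z$ produces the gaps $\Phi z$. The components of $\Psi z$ satisfy \eqref{eq:adj}, so $\bm\alpha$ is an equilibrium. The zero profile is also an equilibrium, because it makes all the nonnegative costs vanish. By Theorem~\ref{thm:main}, $\bm\alpha=0$. Hence the gaps vanish, and $z=\Phi_Tz=0$. So $\Phi$ is invertible on $[0,T]$, and differentiation shows that $\eta=\Psi\Phi^{-1}$ solves \eqref{eq:ric}.

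By \eqref{eq:gapdyn}, the profile $(\mathsf q+\eta)\Xi$ produces the gaps $\Xi$. The process $\bm Y=\eta\Xi$ satisfies
\[
\ud\bm Y_t=[(aI+\mathsf q_t)\bm Y_t-\mathsf h_t\Xi_t]\ud t+\eta_t\ud\widetilde{\bm Z}_t,\qquad\bm Y_T=\mathsf c\,\Xi_T.
\]
When $\widetilde{\bm Z}$ is a martingale, this implies \eqref{eq:adj} for every player.
\end{proof}

\section{Examples}\label{sec:ex}
Examples 1 and 3 prove the two parts of Theorem~\ref{thm:sharp}. In all three examples the players have identical quadratic costs, so their best responses have a common linear part $\mc R$. Since the rows of $w$ sum to one,
\begin{equation}\label{eq:common}
\alpha^{i,0}=\alpha^{i,\ast}+u\ \text{ for all }i\qquad\Longrightarrow\qquad\alpha^{i,n}=\alpha^{i,\ast}+\mc R^nu\ \text{ for all }i,n.
\end{equation}

\medskip
{\bf Example 1 (the rate is attained).} Let $q\equiv0$. On $L^2(0,T)$ the operator $Q$ is compact, self-adjoint and nonnegative, with norm $\Lambda$. Choose $u\ne0$ with $Qu=\Lambda u$. For deterministic $m$ and $v$, both sides of \eqref{eq:var} depend on $\beta$ only through $t\mapsto\EE\beta_t$. Hence $\mc Ru=R_0u=Su=\kappa u$, and \eqref{eq:common} proves Theorem~\ref{thm:sharp}(i).

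\medskip
{\bf Example 2 (the benchmark of \cite{Hu}).} The experiments in \cite{Hu} use \eqref{eq:CFS} with $T=a=\eps=c=1$ and $q=0$. For $e_0=0$ we have
\[
\int_0^1(\dot e+e)^2=\int_0^1\dot e^2+\Big(\int_0^1e^2+e_1^2\Big).
\]
The ratio of the first term to the second is minimized by $e_t=\sin\omega t$, where $\omega\approx0.8603$ is the least positive root of $\omega\tan\omega=1$, and the minimum is $\omega^2$. Therefore $\Lambda=\theta^2/(1+\omega^2)$, and the exact worst-case rate is
\[
\kappa=\frac{\theta^2}{1+\omega^2+\theta^2}<0.37\qquad\text{for every }N.
\]
For $N=5,10,24$ it is about $0.269$, $0.318$, $0.345$. The constants reported in \cite{Hu} for these cases, which bound ratios of squared norms and must be below one for the theorem there to apply, are $0.9568$, $1.5420$, $1.9995$.

\medskip
{\bf Example 3 (divergence beyond the threshold).} In the setting of Theorem~\ref{thm:sharp}(ii), take $\sigma>0$ and
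\[
q_t=\frac1{(1+\delta)(T+\sigma-t)},\qquad\varrho_t=\exp\int_t^Tq_s\ud s=\Big(\frac{T+\sigma-t}\sigma\Big)^{1/(1+\delta)}.
\]
Then $\dot q=(1+\delta)q^2$ and $q=q_T\varrho^{-1-\delta}$. Choose $\sigma$ so small that $U=\log\varrho_0$ satisfies $4\pi^2/U^2<\delta(1-\delta)$. Lemma~\ref{lem:BR} does not use \eqref{eq:growth}, and here condition \eqref{eq:adj} reads
\begin{equation}\label{eq:exfoc}
\alpha^i_t-q_t\tX^i_t=c\,\varrho_t^{-1}\,\EE[\tX^i_T\mid\mc F_t].
\end{equation}

\emph{The equilibrium exists and is unique for every $c>0$.} The gaps always sum to zero, and $\mc L$ acts on zero-sum vectors as multiplication by $\nu=N/(N-1)$. The scalar equation $\dot\eta=(1+\nu)q\eta+\nu\eta^2$, $\eta_T=c$, has a solution on $[0,T]$ with values in $(0,c]$. Let $\ud\Xi=-\nu(q+\eta)\Xi\ud t+\ud\widetilde{\bm Z}$ with $\Xi_0=-\mc L\bm x$. The profile $\bm\alpha^\ast=(q+\eta)\Xi$ produces the gaps $\Xi$, and $\varrho\eta\Xi$ is a martingale. So \eqref{eq:exfoc} holds, and $\bm\alpha^\ast$ is an equilibrium.

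Let $e^i$ be the difference of the gaps in two equilibria. By \eqref{eq:exfoc}, equilibrium controls sum to zero, so
\[
\dot e^i_t=-\nu\big(q_te^i_t+c\varrho_t^{-1}\EE[e^i_T\mid\mc F_t]\big),\qquad e^i_0=0.
\]
Solving for $e^i_T$, multiplying by $e^i_T$ and taking expectations gives
\[
\EE|e^i_T|^2=-\nu c\int_0^T\varrho_t^{-\nu-1}\,\EE\big|\EE[e^i_T\mid\mc F_t]\big|^2\ud t\le0.
\]
Hence $e^i_T=0$, then $e^i\equiv0$, and the two equilibria coincide by \eqref{eq:exfoc}.

\emph{An unstable mode exists for large $c$.} By \eqref{eq:exfoc}, deterministic functions satisfy $\alpha=\mc Rm$ as soon as $e=L(m-\alpha)$ satisfies $\alpha=qe+ce_T/\varrho$. We extend $\mc R$ complex linearly. For $z\in\mathbb C$, put
\[
e_t=z\varrho_t^{-z}\int_0^t\varrho_s^{z-1}\ud s,\qquad\alpha=qe+\frac1\varrho,\qquad m=(1+z)\alpha.
\]
Then $e_0=0$ and $\dot e=z\alpha=m-\alpha$. Taking $\varrho_s$ as the variable of integration, with $\dot\varrho=-q_T\varrho^{-\delta}$, we find
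\[
e_T=F(z):=\frac z{q_T}\cdot\frac{\exp((z+\delta)U)-1}{z+\delta}.
\]
So if $F(z)=1/c$ and $z\ne-1$, then $m\ne0$ and $\mc Rm=\mu m$ with $\mu=1/(1+z)$.

The nonconstant entire function $F$ vanishes at $z_0=-\delta+2\pi\sqrt{-1}/U$. By the choice of $U$,
\[
\operatorname{Re}\frac1{1+z_0}=\frac{1-\delta}{(1-\delta)^2+4\pi^2/U^2}>1.
\]
By the open mapping theorem, for all large $c$ the equation $F(z)=1/c$ has a root so close to $z_0$ that $\mu\notin\RR$ and $\operatorname{Re}\mu>1$. Fix such $c$ and $z$. As $\mc R$ is a real operator and $\mu\notin\RR$, the functions $\operatorname{Re}m$ and $\operatorname{Im}m$ are linearly independent. Thus there is $c_0>0$ with $\|\operatorname{Re}(\zeta m)\|\ge c_0|\zeta|$ for all $\zeta\in\mathbb C$. Taking $u=s\operatorname{Re}m$ in \eqref{eq:common}, with $s>0$ as small as we like, gives
\[
\|\bm\alpha^n-\bm\alpha^\ast\|=s\|\operatorname{Re}(\mu^nm)\|\ge sc_0|\mu|^n\longrightarrow\infty.
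\]
This completes the proof of Theorem~\ref{thm:sharp}.

\section{Conclusion, discussion and extension}\label{sec:ext}
In the two classes studied here, long horizons, large costs and asymmetry cannot prevent fictitious play from converging. A cross coefficient that increases too quickly in time can. Because Proposition~\ref{prop:norm} concerns each player separately, it also applies to the variants of the process that \cite[Section 5]{Hu} leaves for later study.

\subsection{Inexact responses and averaged beliefs}
A trained network solves its control problem only approximately, and Brown's players respond to an average of past play. We treat the two features together. Fix weights $s_n\in(0,1]$ and a tolerance $\mathsf{err}\ge0$, and put $\widehat{\bm\alpha}^0=\bm\alpha^0$. At stage $n+1$, player $i$ picks any $\alpha^{i,n+1}\in\mbA$ whose cost $J^i(\cdot\,;(w\widehat{\bm\alpha}^n)^i)$ is within $\mathsf{err}$ of the minimum. The belief then becomes $\widehat{\bm\alpha}^{n+1}=(1-s_n)\widehat{\bm\alpha}^n+s_n\bm\alpha^{n+1}$.

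\begin{cor}\label{cor:avg}
Assume {\rm(LQ)} or {\rm(CV)}, and let $\Pi_n=\prod_{k=0}^{n-1}(1-(1-\kappa)s_k)$. Then, for all $n\ge0$,
\[
\|\bm\alpha^{n+1}-\bm\alpha^\ast\|\le M\kappa\,\Pi_n\|\bm\alpha^0-\bm\alpha^\ast\|+\frac{M\sqrt{2\,\mathsf{err}}}{1-\kappa}.
\]
\end{cor}

\begin{proof}
Each $J^i(\cdot;m)$ is strongly convex with modulus one. Under (LQ) this is the bound $\fb^i(v,v)\ge\|v\|^2$. Under (CV) it follows from \eqref{eq:ibp}, which gives $\|v+qLv\|^2\ge\|v\|^2$. So $\alpha^{i,n+1}$ is within $\varsigma:=M\sqrt{2\,\mathsf{err}}$ of the exact response in the norm $\sn\cdot$. With $u_n=\sn{\widehat{\bm\alpha}^n-\bm\alpha^\ast}$, Proposition~\ref{prop:norm} gives
\[
\sn{\bm\alpha^{n+1}-\bm\alpha^\ast}\le\kappa u_n+\varsigma,\qquad u_{n+1}\le(1-(1-\kappa)s_n)u_n+s_n\varsigma.
\]
By induction $u_n\le\Pi_nu_0+\varsigma/(1-\kappa)$, and the claim follows.
\end{proof}

Training errors therefore do not accumulate from stage to stage. With exact responses, the process converges whenever $\sum_ns_n=\infty$. The time average of past play corresponds to $s_n=1/(n+1)$, for which $\Pi_n$ has order $n^{-(1-\kappa)}$ when $\kappa>0$. This order is attained in Example 1, where the error is exactly $\kappa\Pi_nu$. Averaging does not repair Example 3: the unstable mode of the belief is multiplied by $\prod_{k<n}(1+s_k(\mu-1))$, whose modulus tends to infinity when $\sum_ks_k=\infty$, because $\operatorname{Re}\mu>1$.

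\subsection{Alternating updates}
Suppose that within each stage the players move one after another, each responding to the latest controls of the others. By Proposition~\ref{prop:norm} and induction along the order of moves, every updated control has $\sn\cdot$-error at most $\kappa$ times the largest error at the start of the stage. So \eqref{eq:rate} holds with the same constants, even if the order changes between stages.

\subsection{Cases that remain open}
Our proofs use a mean-reversion rate $a$ common to all players, and unconstrained controls. They do not cover games that combine player-dependent $q^i$ with non-quadratic or random costs. We have shown that $\kappa$ is attained only when the cross term vanishes. Condition \eqref{eq:growth} is optimal as a hypothesis on the class of games, but we do not claim that every game violating it diverges. Finally, Corollary~\ref{cor:avg} takes the tolerance as given, and does not assert that a particular network or optimizer reaches it.

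\end{document}
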